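# Infinitely Wide Neural Networks with Bottlenecks: Arbitrary Depth, All Training Times and Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Littwin et al. (2021) derived ODEs for the training of an infinitely wide network with a finite bottleneck. They allow one hidden layer after the bottleneck and assume that features and Jacobians stay bounded. We prove these equations without that assumption, for any depth and any number of bottlenecks. For smooth activations the error at width $n$ is at most $n^{-1/2+\varepsilon}$. We then follow the dynamics to infinite time. With one bottleneck and the square loss, the limit almost surely either interpolates the data or diverges in norm. For scalar regression through a bottleneck of a single neuron we rule out divergence. In that case noiseless gradient flow almost surely fits any finite dataset, and for distinct labels the error bound holds uniformly over all training times.

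## 1 Introduction

When all hidden layers of a network are wide, its neural tangent kernel (NTK) is nearly deterministic and constant (Jacot et al., 2018). For the square loss this yields convergence to zero loss and a description of the whole of training. A single narrow layer changes the picture. The initial function becomes a composition of Gaussian processes (Agrawal et al., 2020), and the tangent kernel moves (Liu et al., 2020). Littwin et al. (2021) found the equations that govern this regime. Their theorem has no rate, its proof presupposes that the dynamics do not explode, and deeper networks after the bottleneck are left open.

Later work covers parts of the problem. Zhu et al. (2022) treat linear networks with several bottlenecks. For deep networks without bottlenecks, Kim and Yang (2024) obtain the limit of the input-output Jacobian and its tangent kernel at fixed inputs, and Zhou et al. (2026) prove uniform NTK concentration at rate $n^{-1/2}$. Nguyen and Mondelli (2020) prove global convergence for pyramidal networks, which do not widen again after a narrow layer. We know of no global convergence theorem, and no limit theorem valid for all times, in the nonlinear bottleneck regime.

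The obstacle is that the features of two samples can collide. The kernel then degenerates, and the loss has critical points that are not minima. Our main result overcomes this for the narrowest bottleneck, through a gradient inequality that holds on the entire state space. It needs no noise, regularization or small initialization.

## 2 Deep Networks With Bottlenecks

**Setup.** A *block* is an MLP $f_n=z^{L+1}:\mathbb R^d\to\mathbb R^{d'}$ with $L\ge1$ hidden layers of width $n$:
$$z^1(x)=\frac{W^1x}{\sqrt d}+\beta\omega^1,\qquad z^{l+1}(x)=\frac{W^{l+1}\phi(z^l(x))}{\sqrt n}+\beta\omega^{l+1}.$$
The parameters $w=(W^l,\omega^l)_l$ start as independent standard Gaussians. The bias scale $\beta\ge0$ is fixed, and $\beta=0$ gives the parametrization of Littwin et al.

The network $\mathcal F_n=f_n^B\circ\dots\circ f_n^1$ is a composition of independent blocks. Their depths and their input and output dimensions are arbitrary and fixed. The loss $\mathcal L\ge0$ is a $C^2$ function of the outputs at the samples $\xi_1,\dots,\xi_N$. We use three increasingly strong assumptions.

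- **(A0)** $\phi\in C^2$, and $\phi',\phi''$ are bounded.
- **(A1)** $\phi\in C^\infty$, and every derivative of positive order is bounded.
- **(A2)** $\phi''$ is a nonzero Schwartz function, and either (i) $\phi'$ is a positive Schwartz function, or (ii) $\inf_z[\phi'(z)+\phi'(-z)]>0$.

Case (i) contains tanh, erf and the logistic function. Case (ii) contains softplus, GELU and SiLU.

**Notations.** Let $J^b=\partial f^b/\partial x$ and $\chi_i=\partial\mathcal L/\partial\mathcal F(\xi_i)$. The forward and backward signals are
$$x_i^0=\xi_i,\qquad x_i^b=f^b(x_i^{b-1}),\qquad p_i^B=\chi_i,\qquad p_i^{b-1}=J^b(x_i^{b-1})^\top p_i^b.$$
We write $\mathbb B_R$ for the closed ball of radius $R$. The relation $X_n\prec Y_n$ means that for all $\varepsilon,D>0$ we have $\mathbb P(|X_n|>n^\varepsilon Y_n)\le n^{-D}$ for large $n$. Constants $c,C$ may change between lines.

### 2.1 Preliminaries

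For one block, let $Z^l$ be the centered Gaussian process (GP) with covariance $\Sigma^l$, where
$$\Sigma^1(x,x')=x\cdot x'/d+\beta^2,\qquad \Sigma^{l+1}(x,x')=\mathbb E\,\phi(Z^l(x))\phi(Z^l(x'))+\beta^2 .$$
Put $\dot\Sigma^l(x,x')=\mathbb E\,\phi'(Z^l(x))\phi'(Z^l(x'))$. The limiting and empirical NTKs are
$$\mathcal K=\sum_{l=1}^{L+1}\Sigma^l\prod_{j=l}^L\dot\Sigma^j,\qquad \mathcal K_n^w(x,x')=\partial_wf_n(x)\,\partial_wf_n(x')^\top .$$
Under (A1), induction on $l$ shows that all these kernels and processes are smooth. In the *Gaussian initial state*, the output coordinates of all blocks are independent, each a copy of its block's $Z^{L+1}$.

**Training.** Gradient flow $\dot w=-\nabla_w\mathcal L$ satisfies $|w_t-w_0|^2\le t\mathcal L_0$, so it exists for all time. By the chain rule,
$$\partial_tf^b_{n,t}(x)=-\sum_i\mathcal K_n^{b,w_t}(x,x_{n,t,i}^{b-1})\,p^b_{n,t,i}.\tag{1}$$

## 3 Limiting Dynamics in Function Space

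The inputs of a block move during training. We therefore need control of its kernel, with derivatives, on whole balls.

**Lemma 1 (Kernel concentration).** *For one block and $R<\infty$, let*
$$\eta_{n,k}=\sup_{|\Delta|\le\log n}\|\mathcal K_n^{w_0+\Delta}-\mathcal KI\|_{C^k(\mathbb B_R\times\mathbb B_R)}.$$
*(a) Under (A0), $\eta_{n,1}\to0$ in probability, and $f_{n,0}$ converges in law in $C^1(\mathbb B_R)$ to its GP.*

*(b) Under (A1), for every $k$ we have $\eta_{n,k}\prec n^{-1/2}$, and the convergence in law holds in $C^k(\mathbb B_R)$.*

Functional convergence at initialization is known (see Favaro et al., 2023), and we include the short argument. The lemma suggests the limit
$$\partial_tf^b_t(x)=-\sum_i\mathcal K^b(x,x^{b-1}_{t,i})\,p^b_{t,i},\qquad b=1,\dots,B.\tag{2}$$

**Theorem 1 (Evolution at any depth).** *Fix $T<\infty$.*

*(a) Under (A0), the laws of $(f^b_{n,t})$ are tight in $C([0,T];C^1_{\rm loc})$. Every limit solves (2) from the Gaussian initial state.*

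*(b) Under (A1), equation (2) has a unique global smooth solution from every smooth initial state. Let $\bar f_{n,t}$ be the solution started from the network's own initial functions. For all $k,R$ and $\varepsilon>0$, with probability tending to one,*
$$\max_b\sup_{t\le T}\|f^b_{n,t}-\bar f^b_{n,t}\|_{C^k(\mathbb B_R)}\le n^{-1/2+\varepsilon}.\tag{3}$$
*The network converges in law in $C([0,T];C^k(\mathbb B_R))$ to the solution from the Gaussian initial state.*

For $B=2$, write $g=f^1$ and $f=f^2$, with kernels $\Theta$ and $\mathcal K$. Put $g_i=g(\xi_i)$, $J=\partial f/\partial x$ and $J_i=J(g_i)$. Then (2) and its derivative give
$$\dot g(\xi)=-\sum_i\Theta(\xi,\xi_i)J_i^\top\chi_i,\qquad \dot J(x)=-\sum_i\chi_i\nabla_x\mathcal K(x,g_i)^\top,$$
$$\dot{\mathcal F}(\xi)=-\sum_i\big[\mathcal K(g(\xi),g_i)I+\Theta(\xi,\xi_i)J(g(\xi))J_i^\top\big]\chi_i .$$
These are the three equations of Littwin et al., now for MLPs $f$ and $g$ of any depth.

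## 4 Global Convergence Through Bottlenecks

In this section $B=2$, the bottleneck has dimension $d$, and the output has dimension $d_r$. The samples are distinct, $\beta>0$, and $\phi$ satisfies (A1) and is not a polynomial. The loss is $\frac12\sum_i|\mathcal F(\xi_i)-y_i|^2$.

Write $(g,f)=(g_0,f_0)+h$. Here $h$ lies in the product $\mathcal H$ of the vector-valued reproducing kernel Hilbert spaces (RKHS) of $\Theta$ and $\mathcal K$. Equation (2) is the gradient flow $\dot h=-\nabla\mathcal L(h)$ with $h_0=0$.

**Lemma 2 (Gradient inequality).** *(a) For every smooth initial state, $\ell\ge0$ and $A<\infty$, there are $c,\epsilon>0$ and $\theta\in(0,1)$ such that*
$$(1+\|h\|)\,\|\nabla\mathcal L(h)\|\ge c\,(\mathcal L(h)-\ell)^\theta\tag{4}$$
*whenever $0<\mathcal L(h)-\ell<\epsilon$ and $\|h\|\le A$.*

*(b) If $d=d_r=1$ and (A2) holds, then for almost every Gaussian initial state and every $\ell$, one may take $A=\infty$.*

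Call an initial state *regular* if $h_t$ converges to a point with zero loss and pairwise distinct features $g_i$.

**Theorem 2 (Long-time behaviour).** *Start (2) from the Gaussian initial state.*

*(a) For all $d$ and $d_r$, almost surely either $\|h_t\|\to\infty$, or $h_t$ converges to a point of zero loss.*

*(b) If $d=d_r=1$ and (A2) holds, then almost surely $h_t$ converges to a point of zero loss. If the labels are also distinct, the initial state is almost surely regular.*

*(c) For all $d$ and $d_r$, $\mathbb P(\text{regular})\ge1-Ce^{-cd}$, with $c,C>0$ independent of $d$.*

**Theorem 3 (Evolution for all time).** *Let $E_n$ be the event that (3) holds with $T=\infty$ and the loss of the finite network tends to zero exponentially in $t$. Then*
$$\liminf_{n\to\infty}\mathbb P(E_n)\ge\mathbb P(\text{regular}).$$
*In particular, if $d=d_r=1$, (A2) holds and the labels are distinct, then $\mathbb P(E_n)\to1$. In that case the network converges in law in $C([0,\infty];C^k(\mathbb B_R))$.*

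Thus the equations also describe the fully trained features, Jacobian and predictor. With repeated labels, Theorems 1(b) and 2(b) and monotonicity of the loss still show that the final loss of the finite network tends to zero in probability.

## 5 Conclusion

The function space description of bottleneck networks holds at every depth. For scalar regression, one bottleneck neuron suffices for global convergence. When $d\ge2$ or $d_r\ge2$ we have not excluded divergence: we only bound its probability by $Ce^{-cd}$. The proof of Lemma 2(b) divides a polynomial by its derivative near a zero, a step with no general analogue in those cases. Our constants are not explicit in $N$, and ReLU is not covered.

## References

- Agrawal, Papamarkou, Hinkle (2020). Wide neural networks with bottlenecks are deep Gaussian processes. *JMLR* 21.
- Ancona, Letendre (2023). Multijet bundles and application to the finiteness of moments for zeros of Gaussian fields. arXiv:2307.10659.
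- Arora, Du, Hu, Li, Salakhutdinov, Wang (2019). On exact computation with an infinitely wide neural net. arXiv:1904.11955.
- Bochnak, Coste, Roy (1998). *Real Algebraic Geometry*. Springer.
- Bogachev (1998). *Gaussian Measures*. AMS.
- D'Acunto, Grandjean (2005). On gradient at infinity of semialgebraic functions. *Ann. Polon. Math.* 87.
- Du, Zhai, Póczos, Singh (2019). Gradient descent provably optimizes over-parameterized neural networks. *ICLR*.
- Favaro, Hanin, Marinucci, Nourdin, Peccati (2023). Quantitative CLTs in deep neural networks. arXiv:2307.06092.
- Gass, Stecconi (2023). The number of critical points of a Gaussian field: finiteness of moments. arXiv:2305.17586.
- Jacot, Gabriel, Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. arXiv:1806.07572.
- Kim, Yang (2024). An infinite-width analysis on the Jacobian-regularised training of a neural network. arXiv:2312.03386.
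- Lee, Simchowitz, Jordan, Recht (2016). Gradient descent only converges to minimizers. *COLT*.
- Littwin, Saremi, Zhai, Thilak, Goh, Susskind, Yang (2021). Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv:2107.00364.
- Liu, Zhu, Belkin (2020). On the linearity of large non-linear models: when and why the tangent kernel is constant. arXiv:2010.01092.
- Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna.
- Micchelli, Milman (1980). A formula for Kergin interpolation in $\mathbb R^k$. *J. Approx. Theory* 29.
- Nguyen, Mondelli (2020). Global convergence of deep networks with one wide layer followed by pyramidal topology. arXiv:2002.07867.
- Zhou, Wang, Wagner, Lei, Kloft, Ying (2026). Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772.
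- Zhu, Pandit, Belkin (2022). A note on linear bottleneck networks and their transition to multilinearity. arXiv:2206.15058.

## A Proof of Lemma 1

Let $\bar W^l=W^l/\sqrt n$ for $l\ge2$, so that $\|\bar W^l\|\prec1$. Let $D^l=\operatorname{diag}\phi'(z^l)$, and let $v_\alpha$ be row $\alpha$ of $W^{L+1}$. Define
$$\gamma_\alpha^L=v_\alpha,\qquad \delta_\alpha^l=D^l\gamma_\alpha^l,\qquad \gamma_\alpha^{l-1}=\bar W^{l\top}\delta_\alpha^l.$$
With $\Sigma_n^1=\Sigma^1$ and $\Sigma_n^{l+1}=\phi(z^l(x))\cdot\phi(z^l(x'))/n+\beta^2$, we have
$$\mathcal K_n^{\alpha\alpha'}=\Sigma_n^{L+1}1_{\alpha=\alpha'}+\sum_{l=1}^L\Sigma_n^l\,\frac{\delta_\alpha^l(x)\cdot\delta^l_{\alpha'}(x')}{n}.\tag{5}$$
Steps 1–4 prove (b). Step 2 combines $\ell^\infty$ and $\ell^2$ bounds as in Liu et al. (2020). Step 3 uses Gaussian conditioning as in Arora et al. (2019).

**Step 1: entries at initialization.** Every entry of every $x$-derivative of $z^l,\gamma^l,\delta^l$ is $\prec1$. For $z^{l+1}$ this follows by induction, because given the earlier layers such an entry is centered Gaussian with variance $\prec1$.

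The vectors $\gamma^l,\delta^l$ are obtained from $v_\alpha$ by matrices independent of it. All derivatives of these matrices have operator norm $\prec1$, so the same Gaussian argument applies. A net of polynomial size makes the bounds uniform on $\mathbb B_R$, since each derivative is polynomially bounded when all weights have modulus at most $n$.

**Step 2: moving the parameters.** Uniformly in $x$ and $|\Delta|\le\log n$, each of these vectors and each of its derivatives changes by $\prec1$ in $\ell^2$. This is clear for $z^1$ and $v_\alpha$. It is preserved by entrywise products and by applying $\phi$ or $\phi'$, by Step 1, the mean value theorem and $\|\cdot\|_\infty\le\|\cdot\|_2$.

It is also preserved by each linear layer and its transpose. Indeed, if $a$ changes by $e$, then $\bar Wa$ changes by $\bar We+n^{-1/2}(\Delta W)(a+e)$, and $\|a\|_2\prec\sqrt n$. Hence (5) gives, for every $k$,
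$$\|\mathcal K_n^{w_0}\|_{C^k}\prec1,\qquad \sup_\Delta\|\mathcal K_n^{w_0+\Delta}-\mathcal K_n^{w_0}\|_{C^k}\prec n^{-1/2}.$$

**Step 3: fixed inputs.** Fix $x,x'$. For $\psi\in\{\phi,\phi'\}$, Gaussian interpolation shows that $\mathbb E\psi(Z)\psi(Z')$ is locally Lipschitz in the covariance of $(Z,Z')$. Applying Bernstein's inequality conditionally, layer by layer, gives
$$\Sigma_n^l-\Sigma^l\prec n^{-1/2},\qquad n^{-1}\operatorname{tr}D^l(x)D^l(x')-\dot\Sigma^l\prec n^{-1/2}.$$

Write $\delta^l_\alpha=A^lv_\alpha$ and $\tau_l=n^{-1}\operatorname{tr}A^l(x)^\top A^l(x')$. By the Hanson–Wright inequality, the normalized inner product in (5) is $1_{\alpha=\alpha'}\tau_l+O_\prec(n^{-1/2})$.

Let $\Pi^j$ project onto the span of $\phi(z^{j-1}(x))$ and $\phi(z^{j-1}(x'))$. In $A^l$, replace each $W^j$ by $W^j(I-\Pi^j)+\hat W^j\Pi^j$, where the $\hat W^j$ are fresh copies. The new matrices are independent standard Gaussian matrices, independent of both forward passes. Each replacement has rank at most two, so it changes $\tau_l$ by $\prec1/n$. Hanson–Wright for each column of the new $W^{l+1}$ now gives
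$$\tau_l=\tau_{l+1}\,n^{-1}\operatorname{tr}D^l(x)D^l(x')+O_\prec(n^{-1/2}),\qquad \tau_{L+1}:=1.$$
Thus $\mathcal K_n^{w_0}(x,x')-\mathcal K(x,x')I\prec n^{-1/2}$.

**Step 4: derivatives.** A net and the $C^1$ bound of Step 2 make this estimate uniform in $x,x'$. The inequality $\|u\|_{C^k}\le C\|u\|_{C^0}^{1-k/m}\|u\|_{C^m}^{k/m}$, with $m$ arbitrarily large, gives $\eta_{n,k}\prec n^{-1/2}$.

Likewise $\Sigma_n^{L+1}\to\Sigma^{L+1}$ in every $C^k$. Given the hidden layers, $f_{n,0}$ is Gaussian with covariance $\Sigma_n^{L+1}I$. Its marginals therefore converge and its Sobolev norms are bounded in probability. This proves (b).

**Step 5: the case (A0).** For $p\ge2$, conditional Gaussianity and Jensen's inequality bound the $p$-th moments of the entries of $z^l$ and its first two derivatives, uniformly in $n$ and $x\in\mathbb B_R$. In particular $f_{n,0}$ is tight in $C^1$.

The same moment bound holds for $\gamma^l$ and $\partial\gamma^l$. To see this, use $\mathbb E_v\|Mv\|_p^p\le C\|M\|_{S_p}^p$, where $S_p$ is the Schatten norm. Each matrix involved is a product of factors $\bar W^\top$ and $D$, with at most one factor $\operatorname{diag}(\phi''(z)\partial z)$. Morrey's inequality gives
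$$\mathbb E\,n^{-1}\sum_j\|a_j\|^p_{C^{1/2}(\mathbb B_R)}\le C_p\qquad\text{for }a\in\{z^l,\partial z^l,\gamma^l\}.\tag{6}$$
The entries of these three vectors are thus $\prec1$. Step 2 applies to them, as it then uses only that $\phi$ and $\phi'$ are Lipschitz.

Call a family $a(x,\Delta)$ *equicontinuous* if, in the norm $n^{-1/2}\|\cdot\|_2$, it is bounded in probability and
$$\sup_{|x-x'|\le\rho,\ |\Delta|\le\log n}\|a(x,\Delta)-a(x',0)\|\to0$$
in probability as $n\to\infty$ and then $\rho\to0$. By (6) and Step 2 this holds for $\phi(z^l)$, $\partial\phi(z^l)$ and $\delta^l$.

It also holds for $q^l=\phi''(z^l)\odot\partial z^l\odot\gamma^l$. Outside a small fraction of coordinates, the two arguments of $\phi''$ are bounded and close. The remaining coordinates are controlled by (6) and Step 2.

Now $\partial\delta^l=q^l+D^l\partial\gamma^l$ and $\partial\gamma^l=\bar W^{l+1\top}\partial\delta^{l+1}$. Downward induction shows that $\partial\delta^l$ is equicontinuous. For the factor $D^l$, approximate $\partial\gamma^l$ by its values on a fixed finite net, and apply Cauchy–Schwarz with their fourth moments.

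By (5), the kernel and its first derivatives are asymptotically equicontinuous and asymptotically independent of $\Delta$. Step 3, with continuity in place of Lipschitz continuity, gives pointwise convergence. Convergence in $C^1$ follows, as does convergence of the marginals of $f_{n,0}$. ∎

## B Proof of Theorem 1

**(a)** On $[0,T]$ we have $|w_t-w_0|^2\le T\mathcal L_0=O_{\mathbb P}(1)$. Hence, with probability tending to one,
$$|f^b_{n,t}(x)-f^b_{n,0}(x)|\le\sup_\Delta\|\mathcal K_n^{b,w_0+\Delta}(x,x)\|^{1/2}|w_t-w_0|.$$
Lemma 1 and induction on $b$ bound all forward signals in probability, uniformly on $[0,T]$. Differentiating (1) in $x$ and using downward induction then bounds the Jacobians and the backward signals. Therefore
$$f^b_{n,t}=f^b_{n,0}-\int_0^t\sum_i\mathcal K^b(\cdot,x^{b-1}_{n,s,i})p^b_{n,s,i}\,ds+o_{\mathbb P}(1)$$
in $C([0,T];C^1(\mathbb B_R))$. For bounded signals the integral ranges over a precompact set, which gives tightness. The signals are continuous functions of the state in $C^1_{\rm loc}$, so the identity passes to every limit.

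**(b)** Equation (2) is a gradient flow on the product of the RKHS of the blocks. The Hilbert norm controls every $C^k(\mathbb B_R)$ norm, so the gradient is Lipschitz on bounded sets. The bound $\|h_t\|^2\le t\mathcal L_0$ gives global existence.

Take $k\ge2$ and let $E$ be the product over the blocks of the spaces $C^k(\mathbb B_R)$. Consider the open subset where all block inputs lie in the interior of $\mathbb B_R$. There the right side of (2) is a $C^1$ vector field $\mathcal V$. This gives uniqueness.

An *$\eta$-flow* is a solution of (2) in which the kernels are replaced by time-dependent matrix kernels within $\eta$ of them in $C^k$. Fix a solution $f_t$ on $[0,T]$ and enlarge $R$ to contain its signals. Near its compact orbit, $\mathcal V$ is Lipschitz and the perturbation is $O(\eta)$. Gronwall's inequality gives $\rho,C>0$ with the following property. For $\eta\le\rho$, any two $\eta$-flows starting within $\rho$ of $f_0$ stay near the orbit and satisfy
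$$\|\tilde f_t-\hat f_t\|_E\le C(\|\tilde f_0-\hat f_0\|_E+\eta),\qquad t\le T.\tag{7}$$

The space of smooth initial states is separable and metrizable. So finitely many of these open neighbourhoods carry Gaussian probability as close to one as we wish. By Lemma 1 and the portmanteau theorem, the same is true for the law of $f_{n,0}$ when $n$ is large.

By (1), the network is an $\eta_{n,k}$-flow until $|w_t-w_0|$ reaches $\log n$. Before that time $|\dot w_t|\le C|\chi_t|\le C'$, so for large $n$ the time is not reached in $[0,T]$. Now (7) gives (3). It also gives continuity of the solution map, and hence convergence in law. ∎

## C Proof of Lemma 2

### C.1 Bounded sets

We use Kergin interpolation (Micchelli and Milman, 1980). Take $p$ nodes in $\mathbb B_R$, possibly repeated, and $u\in C^{p-1}(\mathbb B_R)$. There is a polynomial $P$ of degree less than $p$ that agrees with $u$ at the nodes, and whose first derivatives agree with those of $u$ at repeated nodes. Its coefficient norm satisfies $\|P\|\le C\|u\|_{C^{p-1}}$, with $C$ independent of the nodes. The use of this tool for colliding points follows Gass and Stecconi (2023) and Ancona and Letendre (2023).

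**Lemma 3.** *Let $l\ge2$. Every nonzero compactly supported distribution $T$ has $\operatorname{Var}T(Z^l)>0$. Consequently $Z^l$ has full support in $C^k(\mathbb B_R)$, and $T$ does not vanish on the RKHS of $\mathcal K$.*

*Proof.* A centered Gaussian measure has full support when no nonzero functional has zero variance. Also $\mathcal K\succeq\Sigma^{L+1}$. So the consequences follow from the first claim.

Suppose $\operatorname{Var}T(Z^{l+1})=0$. Then $T(\phi(Z^l))=0$ almost surely. The support of $Z^l$ contains all affine functions, because $\beta>0$ if $l=1$ and by induction otherwise. Hence $T(\phi(u\cdot x+a))=0$ for all $u,a$.

Differentiating at $u=0$ gives $T(x^\alpha)\phi^{(|\alpha|)}(a)=0$. As $\phi$ is not a polynomial, all moments of $T$ vanish, so $T=0$. ∎

In particular $(\Theta(\xi_i,\xi_j))_{ij}\succ0$. Put $\mu=\sum_i\chi_i\delta_{g_i}$, and let $\|\mu\|_{\mathcal K}$ be its norm as a functional on the RKHS. Then
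$$\|\nabla\mathcal L\|\ge c\Big(\|\mu\|_{\mathcal K}+\sum_i|J_i^\top\chi_i|\Big).\tag{8}$$

For measures on at most $N$ points of $\mathbb B_R$, we claim that $|\mu(P)|\le C\|P\|\|\mu\|_{\mathcal K}$ for all $P$ of degree less than $2N$. Otherwise there are such measures with norm one on these polynomials and with $\|\mu\|_{\mathcal K}\to0$. By interpolation they are bounded in $C^{2N}(\mathbb B_R)^*$. A weak-* limit is nonzero and vanishes on the RKHS, contradicting Lemma 3.

Now let $\|h\|\le A$, and interpolate $f$ by $P$ at the nodes $g_1,g_1,\dots,g_N,g_N$. The point $((g_i),P)$ lies in a fixed compact set. At this point the polynomial $\mathcal P=\frac12\sum_i|P(g_i)-y_i|^2$ equals $\mathcal L$. By (8) and the claim, $|\nabla\mathcal P|\le C\|\nabla\mathcal L\|$.

The inequality of Łojasiewicz (1984) gives $|\nabla\mathcal P|\ge c|\mathcal P-\ell|^\theta$, with $\theta\in(0,1)$, at the points of a compact set where $|\mathcal P-\ell|$ is small. This proves (a).

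### C.2 A polynomial model without a bound on the coefficients

From now on $d=d_r=1$. Fix a partition of $\{1,\dots,N\}$ into groups $S$. The variables are nodes $\sigma_i\in[0,N]$ and polynomials $P_S$ of degree less than $2N$. For $i\in S$ put $\chi_i=P_S(\sigma_i)-y_i$, and define
$$\mathcal P=\tfrac12\sum_i\chi_i^2,\qquad \mu_S=\sum_{i\in S}\chi_i\delta_{\sigma_i},\qquad m_S=\max_{0\le j<2N}|\mu_S(\sigma^j)|,$$
$$\Gamma=\sum_S\Big[(1+\|P_S\|)\,m_S+\sum_{i\in S}|\chi_iP_S'(\sigma_i)|\Big].$$
Interpolation gives
$$|\mu_S(u)|\le Cm_S\|u\|_{C^{N-1}[0,N]}.\tag{9}$$

**Lemma 4.** *For every $\ell\ge0$ there are $c,\epsilon>0$ and $\theta\in(0,1)$ such that $\Gamma\ge c(\mathcal P-\ell)^\theta$ whenever $0<\mathcal P-\ell<\epsilon$.*

Exponents at infinity of this type are studied by D'Acunto and Grandjean (2005). The point here is that $\theta<1$.

*Proof.* We use two facts (Bochnak et al., 1998). Semialgebraic families of nonempty sets have semialgebraic selections. Semialgebraic functions of one variable have convergent Puiseux expansions at $0^+$.

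The function $G(e)=\inf\{\Gamma:\mathcal P=\ell+e\}$ is semialgebraic. Select a semialgebraic arc with $\mathcal P=\ell+e$ and $\Gamma\le G(e)+e$. Applying $\partial=e\,d/de$ along the arc gives
$$e=\sum_S\Big[\mu_S(\partial P_S)+\sum_{i\in S}\chi_iP_S'(\sigma_i)\,\partial\sigma_i\Big].$$
We show that the right side is $o(\Gamma)$ as $e\to0$. A bounded Puiseux series $u$ has $\partial u\to0$. This handles the terms containing $\partial\sigma_i$, and the groups with bounded $P_S$.

Otherwise $P_S=e^{-a}(Q+o(1))$ with $a>0$ and $Q\ne0$. Then $\partial P_S=-aP_S+o(\|P_S\|)$, so it suffices to prove $\mu_S(P_S)=o(\Gamma)$.

The values $P_S(\sigma_i)$ are bounded, so $Q$ vanishes at each limiting node of $S$. Near these nodes $V=Q/Q'$ extends analytically, and it vanishes at them. Choose a smooth cutoff $\vartheta$ equal to one near these nodes and supported where $V$ is analytic. For small $e$,
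$$\mu_S(P_S)=\mu_S\big(\vartheta\,(P_S-VP_S')\big)+\sum_{i\in S}V(\sigma_i)\chi_iP_S'(\sigma_i).$$
Since $Q-VQ'=0$, the first test function has $C^{N-1}$ norm $o(\|P_S\|)$. By (9) it contributes $o(\Gamma)$. The second term is $o(\Gamma)$ because $V(\sigma_i)\to0$.

Hence $G(e)/e\to\infty$, and the leading Puiseux exponent of $G$ is less than one. ∎

### C.3 Matching estimates far from the origin

The features are not known to be bounded. We therefore need upper and lower estimates that carry the same weight. We use the coordinate $s$ given by $x=\sinh s$.

**Lemma 5.** *Assume (A2). Almost surely, for all $k$ and $F_*$ there is $C$ such that, for all $h$ and $s_0$ with $|f(\sinh s_0)|\le F_*$,*
$$\|f\circ\sinh\|_{C^k[s_0,s_0+N]}\le C(1+\|h\|)\sqrt{\cosh s_0}.$$

*Proof.* For bounded $s_0$ this is clear, so we work in $|x|\ge1$. Put $\mathcal D=x\partial_x$ and $R_j^l=\mathcal D^j(\mathcal D-1)Z^l$. We first show that each $R^l_j$ has variance bounded in $x$. This holds for $l=1$, since $(\mathcal D-1)Z^1=-\beta\omega$.

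Suppose it holds for $l$. We have $\mathcal D^jZ^l=Z^l+\sum_{q<j}R_q^l$. If $\psi'$ is Schwartz and $j\ge1$, the chain rule gives
$$|\mathcal D^j\psi(Z^l)|\le C(1+|Z^l|)^{-1}\Big(1+\sum_{q<j}|R^l_q|\Big)^j.$$
Write $Z^l(x)=\varsigma_lU$ with $U$ standard normal and $\varsigma_l\ge\beta$. Conditioning on $U$ yields
$$\mathbb E|\mathcal D^j\psi(Z^l)|^2\le C\,\mathbb E\frac{(1+|U|)^{2j}}{(1+\varsigma_l|U|)^2}\le C/\varsigma_l.\tag{10}$$
If $\psi$ itself is Schwartz, (10) also holds for $j=0$.

Now $(\mathcal D-1)\phi(Z^l)=\phi'(Z^l)R_0^l+\psi(Z^l)$, where $\psi(z)=z\phi'(z)-\phi(z)$ has a Schwartz derivative. By the chain rule bound, this expression and all its $\mathcal D$-derivatives are bounded in $L^2$. This completes the induction.

It follows that $\int_{|x|\ge1}|R_j^{L+1}|^2x^{-2}dx<\infty$ almost surely. Sobolev's inequality on unit intervals of $\log|x|$ gives $|\mathcal D^j(\mathcal D-1)f_0|\le C|x|^{1/2}$.

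A feature map for $\mathcal K$ is $\bigoplus_lZ^l\otimes Y^l$, where $Y^l=\bigotimes_{q=l}^L\phi'(Z^q)$ and each factor is a vector in $L^2$. We have
$$(\mathcal D-1)(Z^l\otimes Y^l)=R_0^l\otimes Y^l+Z^l\otimes\mathcal DY^l.$$
Its $j$-th $\mathcal D$-derivative therefore has norm at most $C(1+\varsigma_l\sum_{q=1}^{j+1}\|\mathcal D^qY^l\|)$.

In case (ii), $\varsigma_l\asymp|x|$ for every $l$, and (10) makes this bound $O(|x|^{1/2})$. In case (i), $\varsigma_l$ is bounded for $l\ge2$. For $l=1$, the factor $\phi'(Z^1)$ and all its derivatives have norm $O(|x|^{-1/2})$. In both cases,
$$|\mathcal D^j(\mathcal D-1)f(x)|\le C(1+\|h\|)|x|^{1/2}.$$

Integrating $(f/x)'=x^{-2}(\mathcal D-1)f$ from $\sinh s_0$ bounds $f$ on the interval, and the last display then bounds every $\mathcal D^jf$. Since $\partial_s=\coth s\cdot\mathcal D$, the lemma follows. ∎

Sort the points $s_i=\operatorname{arsinh}g_i$, and split them into groups at each gap larger than one. For a group $S$ put
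$$s_S=\min_{i\in S}s_i,\qquad \sigma_i=s_i-s_S,\qquad w_S=\sqrt{\cosh s_S}.$$
Define $\mu$, $\mu_S$ and $m_S$ as before, for arbitrary real weights $\chi_i$.

**Lemma 6.** *Under (A2), $\max_Sw_Sm_S\le C\|\mu\|_{\mathcal K}$, with $C$ independent of the points and weights.*

*Proof.* Otherwise there is a sequence with $\max_Sw_Sm_S=1$ and $\|\mu\|_{\mathcal K}\to0$. Pass to a subsequence on which the partition and a maximizing group $S_0$ are fixed. Put $X=\cosh s_{S_0}$ and $\tau_S=w_S^2/X$. We may assume that $X$ and all $\tau_S$ converge in $[0,\infty]$.

Let $a(x)=\prod_{l=2}^L\mathbb E\phi'(Z^l(x))$. Then $a\ge c>0$. In case (i) this holds because the variances are bounded, and in case (ii) by symmetry of $Z^l$. By (10), all $s$-derivatives of $a$ are bounded. The Schur product theorem gives
$$\mathcal K(x,x')\succeq(xx'+\beta^2)\,\dot\Sigma^1(x,x')\,a(x)a(x').$$

Let $\nu$ be the image of $X^{1/2}a\mu$ under $\zeta=x/X$. The function $\psi(z)=\phi'(z+\beta)-\phi'(z)$ is Schwartz and nonzero. Put $\psi_{v,\omega}(\zeta)=\psi(v\zeta+\beta\omega)$. In the Gaussian integral defining $\dot\Sigma^1$, keep only the weights $u=v/X$ with $|v|\le1$, and compare the biases $\omega$ and $\omega+1$. This yields
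$$\|\mu\|_{\mathcal K}^2\ge c\int_{-1}^1\!\int_{\mathbb R}\big[\nu(\zeta\psi_{v,\omega})^2+X^{-2}\nu(\psi_{v,\omega})^2\big]e^{-\omega^2}d\omega\,dv.\tag{11}$$

By (9), the part $\nu_S$ of $\nu$ satisfies $|\nu_S(u)|\le C\tau_S^{-1/2}\|u\|_{C^{N-1}}$. Here the norm is taken in the variable $s$ on $[s_S,s_S+N]$. On that interval $|\partial_s^j\zeta|\le C\tau_S$ for all $j\ge0$. Fix $v\neq0$ and $\omega$. There are three kinds of groups.

- If $\tau_S\to0$, then $\nu_S(\zeta\psi_{v,\omega})=O(\tau_S^{1/2})\to0$. Such groups occur only if $X\to\infty$.
- If $\tau_S\to\infty$, then $|\zeta|\asymp\tau_S$ on the interval. Both $\nu_S(\zeta\psi_{v,\omega})$ and $\nu_S(\psi_{v,\omega})$ tend to zero, since $\psi$ is Schwartz.
- For the remaining groups, the maps $s\mapsto\zeta$ and their inverses have bounded derivatives. The sum of their $\nu_S$ is bounded in $(C^{N-1})^*$ on a fixed compact set, which avoids $0$ if $X\to\infty$. Let $T$ be a weak-* limit of this sum.

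We check that $T\ne0$. Test against $(s-s_{S_0})^j/a$, with $j$ attaining $m_{S_0}$, times a cutoff that isolates $S_0$. The result has modulus $w_{S_0}m_{S_0}=1$. Because the gaps exceed one, these test functions can be taken bounded in $C^N$. They are then precompact in $C^{N-1}$, so $T\neq0$.

Fatou's lemma in (11) and continuity give $T(\zeta\psi_{v,\omega})=0$ for all $|v|\le1$ and all $\omega$. Differentiating at $v=0$ shows that all moments of $\zeta T$ vanish. If $X\to\infty$, this forces $T=0$. If $X$ is bounded, we also get $T(\psi_{v,\omega})=0$, and again $T=0$. Both cases are contradictions. ∎

### C.4 Proof of part (b)

Let $\mathcal L(h)\le\ell+1$ and $M=1+\|h\|$. The values $f(g_i)$ are then bounded. Group the features as above. Let $P_S$ interpolate $\sigma\mapsto f(\sinh(s_S+\sigma))$ at the doubled nodes of $S$, so that $\mathcal P=\mathcal L$.

Lemma 5 gives $1+\|P_S\|\le CMw_S$. Moreover $P_S'(\sigma_i)=J_i\cosh s_i$, and $\cosh s_i\le1+|g_i|\le CM$. By Lemma 6 and (8),
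$$\Gamma\le CM\Big(\sum_Sw_Sm_S+\sum_i|\chi_iJ_i|\Big)\le CM\|\nabla\mathcal L\|.$$
Lemma 4, applied to each of the finitely many partitions, proves (4). ∎

## D Proof of Theorem 2

**Convergence.** Let $\ell=\lim_t\mathcal L(h_t)$. If this value is attained, the flow is stationary from then on. Otherwise, wherever (4) applies, Łojasiewicz's argument gives
$$\frac{\|\dot h\|}{1+\|h\|}=\frac{-\dot{\mathcal L}}{(1+\|h\|)\|\nabla\mathcal L\|}\le-C\frac d{dt}(\mathcal L-\ell)^{1-\theta}.\tag{12}$$
In the setting of (b), this holds at all late times. It bounds $\log(1+\|h_t\|)$, and then it bounds the length of the path. So $h_t$ converges.

In the setting of (a), suppose that $A=2+\liminf\|h_t\|$ is finite. Start at a sufficiently late time with $\|h_t\|<A-1$. By (12), the length travelled before leaving the ball of radius $A$ is less than one. The path therefore stays in the ball and converges.

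**Limits with positive loss are strict saddles.** Suppose $\chi_i\ne0$ at the limit, and fix a unit vector $e\in\mathbb R^d$. By Lemma 3 there are $h^1,h^2$ in the two RKHS such that
$$h^1(\xi_j)=1_{j=i}\,e,\qquad h^2(g_j)=0\ \text{ for all }j,\qquad \chi_i\cdot Dh^2(g_i)e=-1.$$
The second derivative of $\mathcal L$ in the direction $(\epsilon h^1,h^2)$ is $-2\epsilon+O(\epsilon^2)$. The Hessian has finite rank, so it has a negative eigenvalue.

**Strict saddles are avoided.** We adapt the stable manifold argument used by Lee et al. (2016) to Gaussian measures. Work in the space $E$ of Appendix B, with $k=2$ and an integer $R$ large enough for the convergent orbit. There are only countably many choices of $R$.

At a limit $p$ with positive loss, $D\mathcal V(p)$ has finite rank and a positive eigenvalue. Indeed, the eigenvector above has a nonzero restriction to $\mathbb B_R$, since the Hessian annihilates functions that vanish there.

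Let $\Psi$ be the time-one map. Split $E=E_u\oplus E_c$, where $E_u\neq0$ is the spectral subspace of $D\mathcal V(p)$ for the eigenvalues with positive real part. In suitable equivalent norms, $D\Psi(p)$ expands $E_u$ by a factor of at least $\kappa$ and has norm at most $\kappa'$ on $E_c$, with $1<\kappa'<\kappa$.

On a small closed ball about $p$, the map $\Psi-D\Psi(p)$ has a small Lipschitz constant. Suppose two orbits remain in this ball and their difference lies in the open cone $\{\|u_u\|>\|u_c\|\}$. The difference then stays in the cone and grows geometrically, which is impossible. So no two points of the closed set $\mathcal S_p$ of states that remain in the ball differ by a vector in the cone.

The interiors of countably many of these balls cover all such points $p$. It thus suffices to show that each $\Psi^{-m}(\mathcal S_p)$ is null. By Lemma 3 the initial law has full support, so its Cameron–Martin space is dense (Bogachev, 1998).

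At any point of the domain of $\Psi^m$, the derivative $D\Psi^m$ is invertible. It therefore maps some Cameron–Martin vector $v$ into the cone. In a small ball about that point, each line parallel to $v$ meets $\Psi^{-m}(\mathcal S_p)$ at most once. The initial state is the sum of a standard normal multiple of $v$ and an independent remainder, so this part of the set is null by Fubini's theorem. A countable cover finishes the argument.

This proves (a) and the first claim of (b). At zero loss, distinct labels force distinct features, which gives the second claim.

**Part (c).** We use the bootstrap argument of Du et al. (2019). The matrix $(\mathcal K(g_i,g_j))$ is a continuous function of $G=(g_i\cdot g_j/d)$, and this function does not depend on $d$. Initially $G$ is an average of $d$ independent matrices with a fixed mean $G_*$. By Lemma 3, $G_*\succ0$, so it is the normalized Gram matrix of $N$ distinct points in $\mathbb R^N$. Lemma 3 then gives $\rho,\lambda>0$ such that
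$$|G-G_*|\le2\rho\quad\Longrightarrow\quad(\mathcal K(g_i,g_j))\succeq\lambda I .$$

While $|G-G_*|\le2\rho$, we have $\|\nabla\mathcal L\|\ge\sqrt\lambda|\chi|$, and the path has length at most $|\chi_0|/\sqrt\lambda$. For fixed $c_0>0$, Bernstein's inequality and Gaussian tails show that $|G_0-G_*|\le\rho$ and $|\chi_0|\le c_0\sqrt d$ with probability at least $1-Ce^{-cd}$.

Each feature then moves by at most $Cc_0\sqrt d$. For small $c_0$, $G$ moves by less than $\rho$. The kernel bound persists for all time, and the initial state is regular. ∎

## E Proof of Theorem 3

We extend (7) to $T=\infty$ near a regular initial state. Along an $\eta$-flow, $\dot\chi=-H\chi$, where
$$H_{ij}=\mathcal K(g_i,g_j)I+\Theta(\xi_i,\xi_j)J_iJ_j^\top+O(\eta).$$
The limiting features are distinct. By Lemma 3, $u^\top Hu\ge\lambda|u|^2$ on a small ball in $E$ about the limit, for small $\eta$. The velocity in that ball is at most $C|\chi|$.

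An $\eta$-flow that comes close enough to the centre therefore stays in the ball, and $|\chi_t|\le Ce^{-\lambda t}$. By (7), for small $\eta$ all $\eta$-flows with nearby initial states come that close at a common finite time. Taking $\eta=0$ also shows that the regular states form an open set.

For two such flows put $e=\|\tilde f-\hat f\|_E$ and $q=|\tilde\chi-\hat\chi|\le Ce$. After the common time, their upper derivatives satisfy
$$\dot q\le-\lambda q+C(e+\eta)\exp(-\lambda t),\qquad \dot e\le Cq+C(e+\eta)\exp(-\lambda t).$$
Hence $u=e+Cq/\lambda+\eta$ satisfies $\dot u\le C'\exp(-\lambda t)\,u$. The coefficient is integrable, so (7) holds for all $t\ge0$.

Now repeat the covering argument of Appendix B on the set of regular states. The bound $|\dot w_t|\le C|\chi_t|\le C'\exp(-\lambda t)$ keeps the parameters within $\log n$ of their initial values for all time. Lemma 1 gives $\liminf\mathbb P(E_n)\ge\mathbb P(\text{regular})$.

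The solution map into $C([0,\infty];E)$ is continuous at regular states. Under the hypotheses of the last assertion, these states have probability one by Theorem 2(b). Convergence in law follows. ∎
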